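\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pac}{\mathcal{P}^{\rm ac}}
\newcommand{\eps}{\varepsilon}

\title{Collapse and Step-Size Thresholds\\ in Proximal Coverage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper establishes limits on the convergence of the proximal coverage scheme of Krishnan and Mart\'inez, in which all agents simultaneously take a proximal step on the Kantorovich potential from the current distribution to the target. We consider targets with an almost everywhere positive density on a convex body in $\real^d$. For every such target, we construct one initial density, smooth if the target is, from which the scheme fails to converge to the target for every constant step size $\tau<1/4$. This disproves the convergence theorem stated for the scheme. On centrally symmetric polytopes the whole swarm can collapse to an oscillating point, and the $N$-agent algorithm can be trapped in the same oscillation for large $N$. We then show that diminishing steps restore convergence, and we find the exact threshold on an interval. If $1/\tau_k$ is nondecreasing and concave, the scheme converges there from every initial density if and only if $\inf_k\tau_k^2\prod_{j<k}(1+\tau_j)=0$. For $\tau_k=c/(k+k_0)$ this means $c<2$. In every dimension, $c<1/d$ is sufficient, and $c<2$ is necessary when $\tau_0<1/4$.
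\end{abstract}

\section{Introduction}

A coverage task for a large swarm can be specified by a target probability measure $\mu^*$, with the Wasserstein distance to $\mu^*$ as the measure of performance. The gradient flow of the squared distance is very well behaved: it follows a geodesic and converges exponentially. The agents, however, move in discrete time, and each must choose its move without knowing the moves of the others. A natural rule is to freeze the Kantorovich potential of the current configuration and let every agent take a proximal step on it. Krishnan and Mart\'inez~\cite{KM22} introduced this rule as the large-scale limit of a proximal Lloyd algorithm. They state that it converges to $\mu^*$ from any absolutely continuous initial measure, for all sufficiently small constant step sizes~\cite[Theorem~5]{KM22}.

We ask how much of this guarantee can be attained. The obstacle is herding. A frozen potential makes the part of the target farthest from a tight group of agents the most attractive one for every member of the group. The group moves there as a block, passes the center, and turns back, becoming tighter at every step. Whether it ever breaks up depends on a competition between its width and the square of the step size.

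\medskip\noindent\textbf{Related work.}
Lloyd-type coverage algorithms were developed in~\cite{CMKB04}, and their load-balancing variants in~\cite{C10}. M\'erigot, Santambrogio and Sarrazin~\cite{MSS21} proved error bounds for explicit Lloyd and gradient steps on the balanced objective. They also exhibited critical points of high energy. The obstruction studied here is different, since it is an attracting oscillation produced by the update rule. For metric transport costs, a frozen-potential scheme appears in~\cite{KM18}.

Proximal recursions in Wasserstein space go back to~\cite{JKO98}. Variants that treat part of the objective explicitly are analyzed in~\cite{SKL20,LMSS24}, under smoothness assumptions on that part. The closest negative result that we know is that of Xu and Li~\cite{XL24}, who show that the forward Euler scheme can fail for relative entropy. For the squared Wasserstein distance, the forward step converges and it is the agents' proximal step that fails.

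Two ideas in our analysis have appeared elsewhere. The motion of a collapsed swarm is the farthest-point iteration of B\u adoiu and Clarkson~\cite{BC03}, with other step sizes. Collapse and oscillation under optimization against a frozen critic are familiar in adversarial training~\cite{MPPS17}. Our convergence result in general dimension uses an estimate of Carlier, Delalande and M\'erigot~\cite{CDM24}. We are not aware of an earlier counterexample to~\cite[Theorem~5]{KM22}, or of an analysis of its scheme with diminishing steps.

\medskip\noindent\textbf{Contributions.}
Throughout, the target has an almost everywhere positive density on a convex body. We call a step-size schedule \emph{regular} if $1/\tau_k$ is nondecreasing and concave, and we set $\Theta=\inf_k\tau_k^2\prod_{j<k}(1+\tau_j)$.
\begin{enumerate}
\item[(i)] For every target in every dimension, there is one initial density for which all constant steps $\tau<1/4$ fail. It is smooth if the target is. Every regular schedule with $\tau_0<1/4$ and $\Theta>0$ also fails for some initial density (Theorem~\ref{thm:every}).
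\item[(ii)] On domains with two opposite corners, such as boxes, the entire swarm can collapse, for any constant step. The resulting oscillation persists under small perturbations of the initial measure, and for all large finite numbers of agents (Theorems~\ref{thm:collapse} and~\ref{thm:agents}).
\item[(iii)] On an interval, a regular schedule converges from every initial density if and only if $\Theta=0$. For regular schedules with $\tau_k\to0$ and $\tau_0<1/4$, we determine all possible limits (Theorem~\ref{thm:sharp}).
\item[(iv)] In every dimension, $\tau_k=c/(k+k_0)$ with $c<1/d$ converges from every initial density, with no smoothness assumptions (Theorem~\ref{thm:conv}). For the uniform target on a cube, no regular schedule converges at rate $O(k^{-3})$ from every initial density (Corollary~\ref{cor:rate}).
\end{enumerate}

\medskip\noindent\textbf{Paper outline.}
Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} describes a single step of the scheme. Sections~\ref{sec:collapse} and~\ref{sec:every} contain the counterexamples. Section~\ref{sec:conv} contains the convergence results and the threshold. The lemmas are proved in the Appendix.

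\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for the closed ball, and $\partial w$ for the subdifferential of a convex function $w$. The probability measures on $\Omega$ form the set $\mathcal P(\Omega)$, and the absolutely continuous ones form $\Pac(\Omega)$. The pushforward of $\mu$ by $T$ is $T_\#\mu$, and $W_2$ is the $L^2$-Wasserstein distance. On a compact set, convergence in $W_2$ is the same as weak convergence. We set $\sign(0)=1$.

\section{Proximal coverage problem}\label{sec:problem}

The following assumption is in force throughout the paper.

\begin{assumption}[\textbf{Domain and target}]\label{ass:target}
The set $\Omega\subset\real^d$ is compact and convex, with nonempty interior. The target $\mu^*\in\Pac(\Omega)$ has a density $\rho^*$ that is positive almost everywhere in $\Omega$.
\end{assumption}

By Brenier's theorem~\cite{B91}, every $\mu\in\mathcal P(\Omega)$ equals $(\nabla w_\mu)_\#\mu^*$ for a convex Lipschitz function $w_\mu$ on $\Omega$, which is unique up to a constant. Set
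\[
u_\mu(z)=\max_{y\in\Omega}\{z\cdot y-w_\mu(y)\},\qquad
\phi_\mu(z)=\tfrac12|z|^2-u_\mu(z).
\]
The function $\phi_\mu$ is the Kantorovich potential from $\mu$ to $\mu^*$. It is the first variation of $\frac12W_2^2(\cdot,\mu^*)$ at $\mu$~\cite[Propositions~7.17 and~7.18]{S15}. If $\mu\in\Pac(\Omega)$, then $\nabla u_\mu$ is the optimal transport map from $\mu$ to $\mu^*$.

Given $\mu_0\in\Pac(\Omega)$ and step sizes $\tau_k>0$, the macroscopic scheme defines $\mu_{k+1}$ as the law of
\begin{equation}\label{eq:scheme}
x^+\in\arg\min_{z\in\Omega}\ \frac1{2\tau_k}|x-z|^2+\phi_{\mu_k}(z),\qquad x\sim\mu_k .
\end{equation}
For $N$ agents, let $\bar{\mathcal H}(\mathbf x)=W_2^2(\frac1N\sum_i\delta_{x_i},\mu^*)$, and let $\mathbf x_{-i}$ denote the positions of the agents other than $i$. The Lloyd proximal descent updates all agents simultaneously by
\begin{equation}\label{eq:agents}
x_i^+\in\arg\min_{z\in\Omega}\ \frac1{2\tau}|x_i-z|^2+\frac N2\,\bar{\mathcal H}(z,\mathbf x_{-i}).
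\end{equation}
With constant steps, these are the two schemes of~\cite[Theorem~5]{KM22}, up to the normalization of the step. The factor $N/2$ puts~\eqref{eq:agents} on the same time scale as~\eqref{eq:scheme}. The step $\tau$ in~\eqref{eq:agents} corresponds to the step $N\tau/2$ in~\cite{KM22}.

\begin{definition}[\textbf{Schedules}]
A schedule $(\tau_k)_{k\ge0}$ is \emph{globally convergent} for $\mu^*$ if~\eqref{eq:scheme} gives $\mu_k\to\mu^*$ for every $\mu_0\in\Pac(\Omega)$. It is \emph{regular} if the sequence $1/\tau_k$ is nondecreasing and concave. We set
\[
P_k=\prod_{j<k}(1+\tau_j),\qquad \Theta=\inf_{k\ge0}\tau_k^2P_k .
\]
\end{definition}

The regular schedules include $\tau_k=c(k+k_0)^{-p}$ for $0\le p\le1$. They all satisfy $1/\tau_k=O(k)$, so $\sum_k\tau_k=\infty$ and $P_k\to\infty$.

As a benchmark, consider the explicit update $x^+=(x+\tau_k\nabla u_{\mu_k}(x))/(1+\tau_k)$. It follows the geodesic to $\mu^*$ and gives $W_2(\mu_k,\mu^*)=W_2(\mu_0,\mu^*)/P_k$. In particular, it converges exponentially for every constant step.

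\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Destinations}

A proximal step moves an agent a fixed fraction of the way toward a point of $\Omega$, which we now identify.

\begin{definition}[\textbf{Destination}]
Let $\tau>0$, and let $w$ be convex and continuous on $\Omega$. A \emph{destination} of $x\in\real^d$ is a maximizer over $y\in\Omega$ of
\[
\Phi_x(y)=x\cdot y+\frac\tau2|y|^2-(1+\tau)w(y).
\]
At step $k$ of~\eqref{eq:scheme} we take $\tau=\tau_k$ and $w=w_{\mu_k}$.
\end{definition}

\begin{lemma}[\textbf{Structure of a step}]\label{lem:step}
\emph{(i)} The minimizers in~\eqref{eq:scheme} are the points $x^+=(x+\tau_ky)/(1+\tau_k)$, where $y$ is a destination of $x$. They satisfy $y\in\partial u_{\mu_k}(x^+)$.

\emph{(ii)} Almost every $x$ has a unique destination. If $y,y'$ are destinations of $x,x'$, then $(y-y')\cdot(x-x')\ge0$.

\emph{(iii)} If $x\in\partial w(r)$ and $y$ is a destination of $x$, then $|y-x|\ge|r-x|$.
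\end{lemma}

By (i) and (ii), the map $x\mapsto x^+$ has a $(1+\tau_k)$-Lipschitz inverse. Hence the sequence $\mu_k$ is uniquely defined and stays in $\Pac(\Omega)$. One step multiplies an upper bound on a density by at most $(1+\tau_k)^d$. Part (iii) says that an agent always heads for a point at least as far away as the one assigned to it by optimal transport.

We will also use the following known estimate.

\begin{proposition}[\textbf{Oscillation of subgradients}, {\cite[Corollary~2.2]{CDM24}}]\label{prop:cdm}
If $u:\real^d\to\real$ is convex and $L$-Lipschitz, then for all $R,h>0$,
\[
\int_{B_R(0)}\diam\big(\partial u(B_h(x))\big)^2dx\le C_d\,(R+4h)^{d-1}L^2h,
\]
where $C_d$ depends only on $d$.
\end{proposition}

\subsection{Motion of a tight group}

The next assumption is used only where it is explicitly invoked.

\begin{assumption}[\textbf{Two opposite corners}]\label{ass:corners}
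After a translation and a dilation, $\Omega\subset B_1(0)$, and there are a unit vector $v$ and $\omega\in(0,1]$ such that $\pm v\in\Omega$ and
\[
e\cdot(e-y)\ge\omega|e-y|\qquad\text{for all }y\in\Omega,\ e\in\{v,-v\}.
\]
\end{assumption}

An interval satisfies this with $\omega=1$. A centrally symmetric polytope satisfies it with $v$ a vertex farthest from the center. Indeed, by convexity it is enough to check the inequality at the finitely many vertices.

\begin{lemma}[\textbf{Herding}]\label{lem:herd}
Let Assumption~\ref{ass:corners} hold, and let $a\in\real$ and $\eps\ge0$ satisfy $(2+\tau)\eps<\omega\tau|a|$. Suppose that $w(y)-a\,v\cdot y$ is $\eps$-Lipschitz on $\Omega$. Then every $x\in B_\eps(av)$ has the unique destination $-\sign(a)v$.
\end{lemma}

The hypothesis on $w$ holds for $w_\mu$ whenever $\mu$ is supported in $B_\eps(av)$. The center of such a group follows the scalar recursion
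\begin{equation}\label{eq:osc}
a_{k+1}=\frac{a_k-\tau_k\sign(a_k)}{1+\tau_k}.
\end{equation}
We define its \emph{margin} as $\gamma(a_0)=\inf_k\tau_kP_k|a_k|$.

\begin{lemma}[\textbf{Margin of the oscillation}]\label{lem:osc}
\emph{(i)} Let the schedule be regular, with $\Theta>0$ and $\tau_\infty=\lim_k\tau_k$. Then $|a_k|/\tau_k\to1/(2+\tau_\infty)$ for every $a_0\in[-1,1]$, and $\gamma(a_0)>0$ for all but finitely many $a_0\in[-1,1]$.

\emph{(ii)} If $\tau_k\equiv\tau$ and $a_0>0$, then $\gamma(a_0)=\tau\min_{j\ge0}|a_0+1-(1+\tau)^j|$.
\end{lemma}

These two lemmas explain the quantity $\Theta$. A group that has not yet split has width proportional to $1/P_k$ and offset of order $\tau_k$. It stays together as long as its width is small compared with $\tau_k$ times its offset.

\section{Macroscopic and multi-agent collapse}\label{sec:collapse}

For a constant step $\tau$, the recursion~\eqref{eq:osc} has the two-cycle $\pm\bar a$. We define $\bar a$ and a trapping radius $\bar\eps$ by
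\[
\bar a=\frac{\tau}{2+\tau},\qquad \bar\eps=\frac{\omega\bar a^2}{2}.
\]
Note that $(2+\tau)\bar\eps=\omega\tau\bar a/2$, and that the balls $B_{\bar\eps}(\pm\bar av)$ are disjoint. For all $x$ and $y$,
\begin{equation}\label{eq:cycle}
\frac{x+\tau y}{1+\tau}+\bar av=\frac{(x-\bar av)+\tau(y+v)}{1+\tau}.
\end{equation}

\begin{theorem}[\textbf{Collapse of the swarm}]\label{thm:collapse}
Let Assumption~\ref{ass:corners} hold.

\emph{(i)} Let the schedule be regular with $\Theta>0$. For all but finitely many $a_0\in[-1,1]$, there is $\eps>0$ with the following property. If $\mu_0\in\Pac(\Omega)$ is supported in $B_\eps(a_0v)$, then $\mu_k$ is supported in $B_{\eps/P_k}(a_kv)$ for all $k$. In particular, the schedule is not globally convergent.

\emph{(ii)} For every constant step $\tau>0$, there is $\eta\in(0,1/2)$ such that $\mu_0(B_{\bar\eps}(\bar av))\ge1-\eta$ implies
\[
\mu_k\big(B_{\bar\eps}((-1)^k\bar av)\big)\ge1-\eta\qquad\text{for all }k.
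\]
In particular, the sequence $\mu_k$ has no limit.
\end{theorem}

Part (ii) covers all densities in a $W_2$-neighborhood of $\delta_{\bar av}$, including smooth positive ones.

\begin{proof}
(i) By Lemma~\ref{lem:osc} we may assume $\gamma(a_0)>0$. Choose $\eps>0$ with $(2+\tau_0)\eps<\omega\gamma(a_0)$, and suppose that the claim holds at time $k$. Since $(2+\tau_k)\eps/P_k<\omega\tau_k|a_k|$, Lemma~\ref{lem:herd} gives every agent the destination $-\sign(a_k)v$. Hence $x^+-a_{k+1}v=(x-a_kv)/(1+\tau_k)$, which is the claim at time $k+1$.

(ii) Write $B=B_{\bar\eps}(\bar av)$. We claim that, for small $\eta$, the condition $\mu(B)\ge1-\eta$ forces all destinations of points of $B$ to lie in $B_{\bar\eps}(-v)$. Otherwise there are measures $\nu_n$ with $\nu_n(B)\to1$, and points $x_n\in B$ with destinations $y_n\notin B_{\bar\eps}(-v)$ for $w_{\nu_n}$.

The functions $w_{\nu_n}$, normalized to vanish at $v$, are uniformly Lipschitz. Along a subsequence they converge uniformly to a convex function $w$, while $x_n\to x$ and $y_n\to y\ne-v$. By convexity the gradients converge almost everywhere, so $\nabla w\in B$ almost everywhere. The point $y$ is a destination of $x\in B$ for $w$, which contradicts Lemma~\ref{lem:herd}.

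By the claim and~\eqref{eq:cycle}, the step maps $B\cap\Omega$ into $B_{\bar\eps}(-\bar av)$. The same argument applies with $-v$ in place of $v$, and the result follows by induction.
\end{proof}

The finite-agent algorithm has the same trap, although each agent in~\eqref{eq:agents} accounts for the effect of its own move on the assignment. Let $r_N$ be the least $r\ge0$ such that both balls $B_r(\pm v)$ have $\mu^*$-measure at least $1/N$. Then $r_N\to0$.

\begin{theorem}[\textbf{Oscillation of the Lloyd proximal descent}]\label{thm:agents}
Let $\tau>0$ and $N\ge2$.

\emph{(i)} Let Assumption~\ref{ass:corners} hold, and let $N$ be so large that $\eps_N:=5r_N/(\omega\bar a)\le\bar\eps$. If all agents start in $B_{\bar\eps}(\bar av)$, then every trajectory of~\eqref{eq:agents} satisfies
\[
\max_i|x_i(k)-(-1)^k\bar av|\le\eps_N+(1+\tau)^{-k}(\bar\eps-\eps_N).
\]

\emph{(ii)} If $d=1$, then for every $\tau>0$ and $N\ge2$ there is a nonempty open set of initial configurations from which all agents converge to one common orbit of period two.
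\end{theorem}

\begin{proof}
(i) Suppose that all agents lie in $B_{\bar\eps}(\bar av)$. Fix $i$, and put $e=-v$ and $\tilde x_j=x_j-\bar av$. A transport plan assigns to agent $i$ a part $\sigma/N$ of the target, where $\sigma\le N\mu^*$ is a probability measure. Let $p_\sigma$ be the mean of $\sigma$, and let $d_\sigma=\int|y-e|\,d\sigma$. Let $M(\sigma)$ be the maximum of $\int x\cdot y\,d\pi$ over the couplings $\pi$ of $\sum_{j\ne i}\delta_{\tilde x_j}$ and $N\mu^*-\sigma$. Expanding the squares gives
\[
\frac N2\bar{\mathcal H}(z,\mathbf x_{-i})=\text{const}+\frac12|z|^2-\max_\sigma\big\{(z-\bar av)\cdot p_\sigma+M(\sigma)\big\}.
\]
We minimize in~\eqref{eq:agents} over $z$ first. This gives $x_i^+=(x_i+\tau p_\sigma)/(1+\tau)$, where $\sigma$ maximizes
\[
\Psi(\sigma)=-\tau\bar a\,e\cdot(e-p_\sigma)-\frac\tau2(1-|p_\sigma|^2)+\tilde x_i\cdot(p_\sigma-e)+(1+\tau)M(\sigma).
\]
By Kantorovich duality,
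\[
M(\sigma)=\inf_{g\in\real^{N-1}}\Big\{\sum_{j\ne i}g_j+\int\max_{j\ne i}(\tilde x_j\cdot y-g_j)\,d(N\mu^*-\sigma)(y)\Big\}.
\]
The integrands are $\bar\eps$-Lipschitz, so $|M(\sigma)-M(\sigma')|\le\bar\eps(d_\sigma+d_{\sigma'})$. We also have
\[
\omega d_\sigma\le e\cdot(e-p_\sigma)\le|e-p_\sigma|\le d_\sigma,\qquad 0\le\tfrac12(1-|p_\sigma|^2)\le d_\sigma .
\]
Compare the maximizer $\sigma$ with the normalized restriction $\sigma'$ of $\mu^*$ to $B_{r_N}(e)$, for which $d_{\sigma'}\le r_N$. We obtain
\[
0\le\Psi(\sigma)-\Psi(\sigma')\le-\omega\tau\bar a\,d_\sigma+2\tau r_N+(2+\tau)\bar\eps\,(d_\sigma+r_N).
\]
Since $(2+\tau)\bar\eps=\omega\tau\bar a/2$, it follows that $|p_\sigma-e|\le d_\sigma\le\eps_N$. By~\eqref{eq:cycle},
\[
|x_i^++\bar av|\le\frac{|x_i-\bar av|+\tau\eps_N}{1+\tau}.
\]
The same holds with $-v$ in place of $v$, and induction gives the bound.

(ii) Divide $\Omega$ into $N$ consecutive intervals of $\mu^*$-measure $1/N$, with centroids $q_1<\dots<q_N$. Replacing $\mu^*$ by $\frac1N\sum_j\delta_{q_j}$ changes $\bar{\mathcal H}$ by a constant. Choose coordinates with $q_1=-1$ and $q_N=1$. The proof of (i) did not use a density for the target. It therefore applies to this discrete target, with $v=\omega=1$ and $r_N=0$.
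\end{proof}

\section{Non-convergence for arbitrary targets}\label{sec:every}

Theorem~\ref{thm:collapse} requires corners, and its initial measure depends on the step size. In this section we remove both restrictions by confining the collapse to thin spherical shells.

\subsection{Profile dynamics}

A \emph{profile} is a strictly increasing function $S:(0,R)\to[0,R]$. We call $r\in(0,R)$ a \emph{label}, and regard $S(r)$ as the position of the agent assigned to the target point $r$. Given $S_k$, take $w(y)=\int_0^yS_k$ on $[0,R]$ and $\tau=\tau_k$. Let $Y_k(r)$ be any destination of $S_k(r)$, and set
\begin{equation}\label{eq:profile}
S_{k+1}=S_k+\theta_k(Y_k-S_k),\qquad\theta_k=\frac{\tau_k}{1+\tau_k}.
\end{equation}
By Lemma~\ref{lem:step}(ii), $Y_k$ is nondecreasing, so $S_{k+1}$ is again a profile. We will repeatedly use the two facts
\begin{align}
\frac1{\tau_k}\Phi_x'(y)&=y-x-\frac{S_k(y)-x}{\theta_k}\quad\text{for a.e. }y,\label{eq:deriv}\\
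|Y_k(r)-S_k(r)|&\ge|r-S_k(r)|.\label{eq:far}
\end{align}
The second is Lemma~\ref{lem:step}(iii). It shows that $Y_k(r)<r$ implies $S_k(r)\ge(r+Y_k(r))/2$, and that $Y_k(r)>r$ implies $S_k(r)\le(r+Y_k(r))/2$.

If $\Omega=[0,R]$ and $\mu_0\in\Pac(\Omega)$, the monotone map $S_0$ from $\mu^*$ to $\mu_0$ is a profile, and $\mu_k=(S_k)_\#\mu^*$. The recursion~\eqref{eq:profile} does not involve $\mu^*$. For this reason it can be embedded radially in any dimension, even when the target has no symmetry.

\begin{lemma}[\textbf{Radial embedding}]\label{lem:lift}
Let $\Omega\subset B_R(0)$, let $(S_k)$ solve~\eqref{eq:profile}, and put $X_k(y)=S_k(|y|)y/|y|$. Suppose that $Y_k(|y|)y/|y|\in\Omega$ for all $k$ and almost every $y\in\Omega$, and that $\mu_0=(X_0)_\#\mu^*$ belongs to $\Pac(\Omega)$. Then~\eqref{eq:scheme} generates $\mu_k=(X_k)_\#\mu^*$.
\end{lemma}

Next we give a condition that isolates a group of labels for all time.

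\begin{definition}[\textbf{Wall}]
A point $b\in[0,R]$ is a \emph{wall} of the profile $S$, with offset $\xi\ge0$, if
\[
S(r)-b\le\xi-\frac{b-r}5\quad(r<b),\qquad
S(r)-b\ge\max\Big\{2\xi,\ \xi+\frac{r-b}5\Big\}\quad(r>b).
\]
\end{definition}

\begin{lemma}[\textbf{Persistence of walls}]\label{lem:wall}
Let $\tau_k<1/4$ for all $k$, and let $b$ be a wall of $S_0$ with offset $\xi$. Then, for all $k$, we have $Y_k(r)\le b$ for $r<b$ and $Y_k(r)\ge b$ for $r>b$. If $\xi=0$ and $S_0(b)=b$, then $S_k(b)=Y_k(b)=b$.
\end{lemma}

\begin{lemma}[\textbf{Collapse between walls}]\label{lem:trap}
Let $\tau_k<1/4$ for all $k$, and let both endpoints of $I=(m-\ell,m+\ell)$ be walls of $S_0$. Suppose that $|S_0-m-\ell a_0|\le\ell\eps$ on $I$, where $a_0\in\real$ and $3\eps<\gamma(a_0)$. Then $|S_k-m-\ell a_k|\le\ell\eps/P_k$ on $I$ for all $k$.
\end{lemma}

We record a first application. Let the schedule be regular, with $\tau_0<1/4$ and $\Theta>0$. By Lemma~\ref{lem:osc}, there are $a_0,\eps\in(0,1/4)$ with $3\eps<\gamma(a_0)$. Given a family $\mathcal I$ of disjoint open subintervals of $(0,R)$, set
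\begin{equation}\label{eq:blocks}
S_0(r)=\begin{cases}m+\ell a_0+\eps(r-m),& r\in(m-\ell,m+\ell)\in\mathcal I,\\ r,&\text{otherwise.}\end{cases}
\end{equation}
This profile maps each interval of $\mathcal I$ into its middle half. Hence every point outside these intervals is a wall with offset $0$. By Lemmas~\ref{lem:wall} and~\ref{lem:trap}, the labels outside the intervals never move, and each interval collapses.

\subsection{Initial densities that do not converge}

\begin{theorem}[\textbf{Failure for every target}]\label{thm:every}
Let $d\ge1$, and let $B\subset\Omega$ be a closed ball of positive radius.

\emph{(i)} For every regular schedule with $\tau_0<1/4$ and $\Theta>0$, there is $\mu_0\in\Pac(\Omega)$, equal to $\mu^*$ outside $B$, such that $\liminf_kW_2(\mu_k,\mu^*)>0$.

\emph{(ii)} There is a single $\mu_0\in\Pac(\Omega)$, equal to $\mu^*$ outside $B$, such that $\liminf_kW_2(\mu_k,\mu^*)>0$ for every constant step $\tau\in(0,1/4)$. Its density is $C^\infty$ if $\rho^*$ is.
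\end{theorem}

\begin{proof}
Choose coordinates with $B=B_1(0)$, and take $R>\max_{y\in\Omega}|y|$. In each case we construct a profile with the following properties:
\begin{enumerate}
\item[(a)] Every label $b\ge1$ is a wall with offset $0$, and $S_0(b)=b$.
\item[(b)] $S_0$ has a nondecreasing Lipschitz left inverse $V$ with $V(0)=0$.
\item[(c)] $\diam S_k(I)\to0$ for some nonempty open interval $I\subset(0,1)$.
\end{enumerate}
These properties suffice. By (b), the map $X_0$ has the Lipschitz left inverse $T_0(x)=V(|x|)x/|x|$, so $\mu_0=(X_0)_\#\mu^*$ is absolutely continuous. By (a), $X_0$ maps $B$ into itself and fixes the other points. By (a) and Lemma~\ref{lem:wall}, $Y_k(r)\le1$ for $r<1$ and $Y_k(r)=r$ for $r\ge1$. Thus Lemma~\ref{lem:lift} applies. By (c), $\mu_k$ gives mass at least $\mu^*(\{y:|y|\in I\})>0$ to a shell whose thickness tends to zero. Every limit point of $(\mu_k)$ therefore gives positive mass to a sphere, and differs from $\mu^*$.

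For (i), use~\eqref{eq:blocks} with $\mathcal I=\{(0,1)\}$. For (ii), we use infinitely many groups, arranged so that some of them collapse whatever the step size.

\emph{The profile.} For $n\ge1$ set
\[
\ell_n=10^{-n}e^{-n^{3/2}},\qquad b_n=2\sum_{j\ge n}\ell_j,\qquad I_n=(b_{n+1},b_n).
\]
Let $J_n$ be the closed interval with center $b_{n+1}+10^{-n}$ and half-length $100^{-n}$. Then
\[
b_n<0.9\cdot10^{-n},\qquad J_n\subset[\,0.9\cdot10^{-n},\ 1.2\cdot10^{-n}\,].
\]
Define $f\ge0$ on $[0,\infty)$ as follows. On $J_n$, it is a rescaled copy of a fixed smooth bump, positive in the interior of $J_n$, with integral $2\ell_n$. It vanishes on the rest of $[0,1/2]$. On $(1/2,\infty)$ it is smooth, positive and at most $5$. It vanishes to infinite order at $1/2$, equals $1$ on $[0.9,\infty)$, and satisfies $\int_{1/2}^1f=1-b_1$.

Since $\ell_n$ decays faster than any exponential, $f$ is $C^\infty$ and vanishes to infinite order at $0$. Let $V(s)=\int_0^sf$ and $S_0(r)=\min\{s:V(s)=r\}$. Then (b) holds, $S_0(r)=r$ for $r\ge0.9$, and $S_0$ maps $(b_{n+1},b_n]$ into $J_n$. The map $T_0$ is $C^\infty$. By the area formula, $\mu_0$ has density $(\rho^*\circ T_0)\det DT_0$, which is smooth if $\rho^*$ is.

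\emph{The walls.} Property (a) holds because $f\le5$ on $[1/2,\infty)$ and $S_0\le1/2$ on $(0,b_1]$. We claim that $b_n$ is a wall with offset $\xi=2\cdot10^{-n}$. For $r<b_n$,
\[
S_0(r)-b_n\le1.2\cdot10^{-n}\le\xi-b_n/5 .
\]
For $r>b_n$ we have $S_0(r)\ge5\cdot10^{-n}$, so $S_0(r)-b_n\ge2\xi$. We also have $S_0(r)-b_n\ge\frac25(r-b_n)$. Indeed, $S_0(r)\ge r$ if $r\le b_1$ or $r\ge1$, while $S_0(r)-b_n\ge2/5$ if $b_1<r<1$. Averaging the two lower bounds proves the claim.

\emph{The collapse.} Fix $\tau\in(0,1/4)$ and put $h=\log(1+\tau)$. On $I_n$, the parameters of Lemma~\ref{lem:trap} are
\[
a_0=e^{n^{3/2}}-1,\qquad\eps=10^{-n}e^{n^{3/2}}.
\]
The sequence $\dist(n^{3/2},h\mathbb Z)$ does not tend to zero. If it did, the distance from $(n+1)^{3/2}-n^{3/2}$ to $h\mathbb Z$ would also tend to zero. This is impossible, because these differences tend to infinity with increments that tend to zero.

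Hence there is $c>0$ such that $\dist(n^{3/2},h\mathbb Z)\ge c$ for infinitely many $n$. For these $n$, Lemma~\ref{lem:osc}(ii) gives $\gamma(a_0)\ge\tau(1-e^{-c})e^{n^{3/2}}$. This exceeds $3\eps$ when $n$ is large, and Lemma~\ref{lem:trap} gives (c).
\end{proof}

\begin{remark}[\textbf{Relation to the earlier argument}]
The proof of~\cite[Theorem~5]{KM22} uses a Lipschitz bound on $\nabla\phi_{\mu_k}$, and infers from the optimality condition that $\mu_{k+1}$ lies on the geodesic from $\mu_k$ to $\mu^*$. By Lemma~\ref{lem:step}, an agent moves toward a point of $\partial u_{\mu_k}(x^+)$, whereas the geodesic moves it toward $\nabla u_{\mu_k}(x)$. These points can be far apart, since $\nabla\phi_\mu$ has no Lipschitz bound that is uniform in $\mu$. Our examples do not concern the results of~\cite{KM22} that take smoothness of the objective as a hypothesis.
\end{remark}

\section{Convergence with diminishing steps}\label{sec:conv}

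\subsection{A sufficient condition in every dimension}

\begin{theorem}[\textbf{Global convergence}]\label{thm:conv}
Every schedule with $\sum_k\tau_k=\infty$ and $\tau_kP_k^d\to0$ is globally convergent. If $\mu_0$ has a bounded density and $\tau_k=\frac1{(d+2)(k+1)}$, then $W_2(\mu_k,\mu^*)=O(k^{-1/(d+2)}\log k)$.
\end{theorem}

\begin{proof}
Let $L=\diam\Omega$, and assume $0\in\Omega$, so that $u_{\mu_k}$ is $L$-Lipschitz. Let $y_k(x)$ be the destination of $x$, let $T_k=\nabla u_{\mu_k}$, and put $E_k=\|y_k-T_k\|_{L^2(\mu_k)}$. For $x\sim\mu_k$, the pair $(x^+,T_k(x))$ couples $\mu_{k+1}$ and $\mu^*$. Moreover,
\[
(1+\tau_k)(x^+-T_k(x))=x-T_k(x)+\tau_k(y_k(x)-T_k(x)).
\]
Taking $L^2$ norms, multiplying by $P_k$ and summing gives
\begin{equation}\label{eq:average}
W_2(\mu_k,\mu^*)\le\frac1{P_k}\Big(W_2(\mu_0,\mu^*)+\sum_{j<k}(P_{j+1}-P_j)E_j\Big).
\end{equation}
By Lemma~\ref{lem:step}(i), both $y_k(x)$ and $T_k(x)$ lie in $\partial u_{\mu_k}(B_{\theta_kL}(x))$. Proposition~\ref{prop:cdm} yields $\int_\Omega|y_k-T_k|^2dx\le C\tau_k$, where $C$ depends only on $d$ and $L$.

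Let $\rho_0$ be the density of $\mu_0$, and fix $K>0$. The part $\min(\rho_0,K)$ is carried by the first $k$ steps to a measure with density at most $KP_k^d$. Therefore
\[
E_k^2\le CK\tau_kP_k^d+L^2\int_\Omega(\rho_0-K)_+\,dx .
\]
Letting $k\to\infty$ and then $K\to\infty$ shows that $E_k\to0$. Since $P_k\to\infty$, the right side of~\eqref{eq:average} tends to zero.

For the rate, put $c=1/(d+2)$ and $K=\|\rho_0\|_\infty$. Then $P_k\asymp k^c$ and $E_k=O(k^{-c})$, so the sum in~\eqref{eq:average} is $O(\log k)$.
\end{proof}

\subsection{The exact threshold on an interval}

For a family $\mathcal I$ of disjoint open subintervals of $(0,1)$, let $\pi_{\mathcal I}$ be the map that sends each interval to its midpoint and fixes all other points.

\begin{theorem}[\textbf{Threshold and classification of limits}]\label{thm:sharp}
Let $\Omega=[0,1]$. A regular schedule is globally convergent if and only if $\Theta=0$. Moreover, for a regular schedule with $\tau_k\to0$, the following hold.

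\emph{(i)} For every $\mu_0\in\Pac(\Omega)$, there is a family $\mathcal I$ such that $\mu_k\to(\pi_{\mathcal I})_\#\mu^*$.

\emph{(ii)} If $\Theta=0$, this family is empty.

\emph{(iii)} If $\Theta>0$ and $\tau_0<1/4$, every family $\mathcal I$ occurs for some $\mu_0\in\Pac(\Omega)$.
\end{theorem}

\begin{proof}
The necessity of $\Theta=0$ is Theorem~\ref{thm:collapse}(i). Sufficiency follows from (ii), because $\Theta=0$ implies $\tau_k\to0$. Part (iii) follows from the profile~\eqref{eq:blocks}, since $a_k\to0$ by Lemma~\ref{lem:osc}(i).

It remains to prove (i) and (ii) for the profile dynamics~\eqref{eq:profile}. Steps 1 and 2 identify the limit. Steps 3--5 show that a collapsing group eventually moves as a block, and that it can keep reversing direction only if $\Theta>0$.

For labels $s<t$ define
\[
G_k(s,t)=\frac{S_k(t)-S_k(s)}{\theta_k}.
\]
We have $P_{k+1}S_{k+1}=P_kS_k+P_{k+1}\theta_kY_k$. Since $Y_k$ is nondecreasing and $\theta_k$ is nonincreasing,
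\begin{equation}\label{eq:mono}
P_kG_k(s,t)\ \text{is nondecreasing in }k.
\end{equation}
From~\eqref{eq:deriv} and $|y-x|\le1$ we get
\begin{equation}\label{eq:sep}
G_k(s,t)>1\quad\Longrightarrow\quad Y_k(s)\le t\ \text{ and }\ Y_k(t)\ge s .
\end{equation}

\emph{Step 1: the sequence $G_k(s,t)$ is bounded or tends to infinity.}
Put $m=(s+t)/2$, $h=(t-s)/8$ and $\Delta_k=Y_k(t)-Y_k(s)\ge0$. Suppose that $G_k(s,m)>1$, so that $Y_k(s)\le m$. We claim that
\begin{equation}\label{eq:drift}
Y_k(t)-S_k(t)\le-h+\Delta_k/h .
\end{equation}
If $Y_k(t)\le t-2h$, the left side is at most $-h$ by~\eqref{eq:far}. Otherwise $\Delta_k\ge2h$, and the right side exceeds $1$. This proves~\eqref{eq:drift}.

Given $j$, let $j'$ be the first index with $\sum_{j\le k<j'}\theta_k\ge2/h$. There is a constant $\Lambda$, independent of $j$, such that $P_{j'}/P_j\le\Lambda$. Suppose that $G_j(s,t)>2\Lambda$. Then $G_j(s,m)$ or $G_j(m,t)$ exceeds $\Lambda$, and after a reflection we may assume the former. By~\eqref{eq:mono}, $G_k(s,m)>1$ for $j\le k<j'$. We multiply~\eqref{eq:drift} by $\theta_k$ and sum to obtain
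\[
-1\le S_{j'}(t)-S_j(t)\le-2+\frac1h\sum_{j\le k<j'}\theta_k\Delta_k .
\]
Thus $\sum_{j\le k<j'}\theta_k\Delta_k\ge h$, and so
\[
G_{j'}(s,t)\ge\frac1{\theta_{j'}P_{j'}}\sum_{j\le k<j'}P_{k+1}\theta_k\Delta_k\ge\frac h{\Lambda\theta_{j'}}.
\]
For large $j$ this exceeds $2\Lambda$, and the argument can be repeated from $j'$. If $G_k(s,t)$ is unbounded, it therefore tends to infinity along a sequence $j,j',j'',\dots$. By~\eqref{eq:mono}, it drops by at most a factor $\Lambda$ between these times.

\emph{Step 2: identification of the limit.}
Call two labels equivalent if $|S_k(t)-S_k(s)|/\theta_k$ is bounded in $k$. The equivalence classes are intervals or points. Let $t$ belong to a class with endpoints $\alpha\le\beta$. Step~1 and~\eqref{eq:sep} give
\begin{equation}\label{eq:range}
\alpha\le\liminf_kY_k(t)\le\limsup_kY_k(t)\le\beta .
\end{equation}
Fix $\eta>0$. For large $k$, if $S_k(t)<(\alpha+t)/2-\eta$, then~\eqref{eq:far} and~\eqref{eq:range} force $Y_k(t)\ge t$. In that case $S_k(t)$ increases by at least $\eta\theta_k$. In any case it changes by at most $\theta_k$. Since $\theta_k\to0$ and $\sum_k\theta_k=\infty$, this argument and its reflection give
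\[
\frac{\alpha+t}2\le\liminf_kS_k(t)\le\limsup_kS_k(t)\le\frac{t+\beta}2 .
\]
The two middle quantities are the same for all $t$ in the class. Letting $t$ approach each endpoint shows that $S_k(t)\to(\alpha+\beta)/2$.

Let $\mathcal I$ consist of the interiors of the classes with $\alpha<\beta$. Then $S_k\to\pi_{\mathcal I}$ outside a countable set, which proves (i).

\medskip
For (ii), we assume that $\mathcal I$ is nonempty and prove that $\Theta>0$. Translate the coordinates so that $(-\ell,\ell)\in\mathcal I$, and set
\[
x_k=S_k(0),\qquad g_k(r)=\frac{S_k(r)-x_k}{\theta_k},\qquad\lambda_k=\frac{\theta_k}{\theta_{k+1}}(1-\theta_k).
\]
Then $x_k\to0$, and
\begin{equation}\label{eq:g}
g_{k+1}(r)=\lambda_kg_k(r)+\frac{\theta_k}{\theta_{k+1}}\big(Y_k(r)-Y_k(0)\big).
\end{equation}
Both terms on the right are nonnegative for $r>0$ and nonpositive for $r<0$. By regularity, $1/\theta_k=1+1/\tau_k$ has bounded increments, so $1\le\theta_k/\theta_{k+1}\le1+O(\theta_k)$.

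We use the following observation twice. Suppose that $S_k(r)$ converges while $|Y_k(r)-S_k(r)|$ is eventually bounded away from zero. Call a maximal set of consecutive steps in which $r$ moves in one direction a \emph{run}. Then all runs are finite, and the sum of $\theta_k$ over a run tends to zero as the run gets later. Consequently, over a late run, $P_k$ changes by a factor $1+o(1)$, and all partial products of the $\lambda_k$ are $1+o(1)$.

\emph{Step 3: the destinations approach $\pm\ell$.}
We first show that
\begin{equation}\label{eq:tight}
g_k(r)\to0\quad(|r|<\ell),\qquad|g_k(r)|\to\infty\quad(|r|>\ell).
\end{equation}
The second statement is Step~1. For the first, let $0<r<t<\ell$. By~\eqref{eq:far}, the observation applies to the label $-t$. At a step where this label moves right, \eqref{eq:far} and~\eqref{eq:range} give $t-o(1)\le Y_k(-t)\le\ell+o(1)$. Integrating~\eqref{eq:deriv} from $-t$ to $Y_k(-t)$, with $x=S_k(-t)$, gives
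\[
0\le\tfrac12(\ell^2-t^2)+o(1)-(t-r-o(1))\,g_k(r).
\]
By~\eqref{eq:mono} and the observation, the resulting bound on $g_k(r)$ extends to all steps. Hence
\[
\limsup_kg_k(r)\le\frac{\ell^2-t^2}{2(t-r)}.
\]
Letting $t\uparrow\ell$ proves~\eqref{eq:tight} for $r>0$, and reflection proves it for $r<0$.

Now let $\kappa_k\to\kappa$ along a subsequence. By~\eqref{eq:deriv}, a destination of the point $x_k+\theta_k\kappa_k$ maximizes
\[
\tfrac12y^2+(\kappa+o(1))\,y-\int_0^yg_k .
\]
The integral is nonnegative. By~\eqref{eq:tight} and the monotonicity of $g_k$, it tends to zero for $|y|<\ell$. It tends to infinity uniformly outside any neighborhood of $[-\ell,\ell]$. Every limit point of these destinations therefore maximizes $\frac12y^2+\kappa y$ on $[-\ell,\ell]$. It equals $\pm\ell$, and has the sign of $\kappa$ if $\kappa\ne0$.

Fix $\eta=\ell/20$. We conclude that, for all large $k$ and all labels $r$,
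\begin{align}
|g_k(r)|\le\ell&\ \Longrightarrow\ |S_k(r)|<\eta\ \text{ and }\ 19\eta<|Y_k(r)|<21\eta,\label{eq:B1}\\
\pm g_k(r)>\eta&\ \Longrightarrow\ \pm Y_k(r)>19\eta .\label{eq:B2}
\end{align}
For~\eqref{eq:B2}, we used Lemma~\ref{lem:step}(ii) to compare with the points $x_k\pm\theta_k\eta$. Call step $k$ a \emph{right step} if $Y_k(0)>0$, and a \emph{left step} otherwise. By~\eqref{eq:B1}, the observation applies to the label $0$.

\emph{Step 4: an empty zone forms around the group.}
At time $k$, call a label $r$ \emph{near} if $|g_k(r)|\le5\eta$, and \emph{far} if $|g_k(r)|\ge37\eta$. The near labels form an interval $I_k$, with endpoints $\alpha_k\le\beta_k$. We show that, for large $k$, every label is near or far.

Suppose first that every negative label is near or far at a large time $k$. We claim that
\begin{equation}\label{eq:edge}
r\in I_k\ \text{ and }\ Y_k(r)<0\quad\Longrightarrow\quad Y_k(r)=\alpha_k .
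\end{equation}
By~\eqref{eq:B1}, $Y_k(r)\in(-21\eta,-19\eta)$. For labels $y$ in this interval, the derivative~\eqref{eq:deriv} with $x=S_k(r)$ equals
\[
y-S_k(r)+g_k(r)-g_k(y).
\]
This is at most $(-19+1+5+5)\eta<0$ if $y>\alpha_k$. It is at least $(-21-1-5+37)\eta>0$ if $y<\alpha_k$. So the maximizer must be $\alpha_k$, which proves~\eqref{eq:edge}.

Now let $j$ be a late right step, and let $r<0$. There are two cases, by~\eqref{eq:g}, \eqref{eq:B1} and~\eqref{eq:B2}.
\begin{itemize}
\item If $Y_j(r)<0$, then $Y_j(r)<-19\eta$, and so $|g_{j+1}(r)|\ge38\eta$.
\item If $Y_j(r)\ge0$, then $|g_j(r)|\le\eta$ and $|Y_j(r)-Y_j(0)|<2\eta$, and so $|g_{j+1}(r)|\le4\eta$.
\end{itemize}
We continue by induction through the left steps, if any, that immediately follow. At such a step, $|g_k(r)|$ is multiplied by at least $\lambda_k$ for labels of the first kind. For labels of the second kind, $Y_k(r)\le Y_k(0)<0$, so~\eqref{eq:edge} gives $Y_k(r)=Y_k(0)$. For these labels $|g_k(r)|$ is multiplied by exactly $\lambda_k$.

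If $j$ is large, the partial products of the $\lambda_k$ over this run lie in $[37/38,5/4]$. Labels of the first kind thus stay far, and labels of the second kind stay near, up to and including the time of the next right step. Hence every negative label is near or far at all large times. By reflection, so is every positive label.

\emph{Step 5: the cost of a reversal.}
By Step~4, there is $k_1$ such that, for $k\ge k_1$, every near label has destination $\alpha_k$ or $\beta_k$. By~\eqref{eq:g} and $\lambda_k\to1$, we may choose $k_1$ so that far labels stay far, and so that a near label stays near exactly when $Y_k(r)=Y_k(0)$.

The intervals $I_k$ are therefore nested. By~\eqref{eq:tight}, they contain $(-\ell,\ell)$, and their endpoints tend to $\pm\ell$. Moreover,
\[
P_k(S_k(r)-x_k)=\zeta(r)\quad(r\in I_k),\qquad\text{where }\zeta=P_{k_1}(S_{k_1}-x_{k_1}).
\]
The function $\zeta$ is bounded and strictly increasing.

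Let $m_k$ be the midpoint of $I_k$, and let $\bar\zeta_k$ be the Lebesgue average of $\zeta$ over $I_k$. For $r\in I_k$ and $x=S_k(r)$, the average of~\eqref{eq:deriv} over $I_k$, multiplied by $\theta_kP_k$, is
\begin{equation}\label{eq:choice}
\theta_kP_k(m_k-x_k)+(1-\theta_k)\zeta(r)-\bar\zeta_k .
\end{equation}
This is nonnegative if $Y_k(r)=\beta_k$, and nonpositive if $Y_k(r)=\alpha_k$.

The numbers $\bar\zeta_k$ converge to the average $\bar\zeta$ of $\zeta$ over $(-\ell,\ell)$. Choose $s,t\in(-\ell,\ell)$ with $\zeta(s)<\bar\zeta<\zeta(t)$. For $k\ge k_1$, both labels have the destination $Y_k(0)$. We apply~\eqref{eq:choice} to $s$ at right steps and to $t$ at left steps. This gives $c>0$ such that, for large $k$,
\[
\theta_kP_k(m_k-x_k)\ge c\ \text{ at right steps},\qquad m_k-x_k<0\ \text{ at left steps}.
\]
Consider a late right step $k$ that is followed by a left step. All positive near labels have destination $\beta_k$ at step $k$, so they stay near. Thus $\beta_{k+1}=\beta_k$ and $m_{k+1}\ge m_k$. Since $x_{k+1}\le x_k+\theta_k$,
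\[
m_k-x_k\le m_{k+1}-x_{k+1}+\theta_k<\theta_k .
\]
Hence $\theta_k^2P_k\ge c$ at every such reversal.

For any large $j$, the next such reversal $k\ge j$ occurs within two runs. Then $P_k/P_j=1+o(1)$ and $\theta_j\ge\theta_k$. Therefore $\liminf_j\tau_j^2P_j\ge c$, and $\Theta>0$.
\end{proof}

\begin{remark}[\textbf{Symmetric data in higher dimensions}]
The proof shows that $S_k(r)\to r$ for every profile, when the schedule is regular and $\Theta=0$. By Lemma~\ref{lem:lift}, such a schedule also converges when $\Omega$ is a ball and $\mu_0,\mu^*$ are radial. It converges as well when $\Omega$ is a box and both measures are products, because $\Phi_x$ is then a sum over the coordinates.
\end{remark}

\subsection{Consequences for the choice of steps}

\begin{corollary}[\textbf{Power-law schedules}]\label{cor:power}
Let $\tau_k=c(k+k_0)^{-p}$, where $c,k_0>0$ and $p\ge0$. If $d\ge2$, assume $\tau_0<1/4$. For every target, global convergence requires $p=1$ and $c<2$. It holds if $p=1$ and $c<1/d$. When $d=1$, it holds if and only if $p=1$ and $c<2$.
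\end{corollary}

\begin{proof}
If $p<1$, then $P_k$ grows faster than any power of $k$, so $\Theta>0$. If $p=1$, then $P_k\asymp k^c$. In that case $\Theta=0$ exactly when $c<2$, and $\tau_kP_k^d\to0$ exactly when $c<1/d$. Theorems~\ref{thm:every}--\ref{thm:sharp} cover these cases.

If $p>1$, then $P_k$ is bounded. By Lemma~\ref{lem:step}(i), the distance from an agent to a supporting hyperplane of $\Omega$ shrinks by at most a factor $P_k$ in $k$ steps. A swarm that starts at a positive distance from such a hyperplane therefore cannot converge to $\mu^*$.
\end{proof}

\begin{corollary}[\textbf{Lower bound on the rate}]\label{cor:rate}
Let $\mu^*$ be uniform on $[0,1]^d$, and let $\mu_0$ be uniform on $[0,1/2]\times[0,1]^{d-1}$. For every regular schedule that is globally convergent for $\mu^*$,
\[
\limsup_{k\to\infty}k^3\,W_2(\mu_k,\mu^*)=\infty .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:collapse}(i) gives $\Theta=0$. Since $1/\tau_k=O(k)$, it follows that $\liminf_kP_k/k^2=0$. At time $k$, every agent has first coordinate at most $1-1/(2P_k)$. Hence
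\[
W_2^2(\mu_k,\mu^*)\ge\int_0^{1/(2P_k)}s^2\,ds=\frac1{24P_k^3}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have shown that proximal steps on a frozen Kantorovich potential can gather agents into clusters that never disperse. For any target with an almost everywhere positive density on a convex body, one initial density defeats all constant steps below $1/4$. Diminishing steps repair the scheme. Among regular schedules on an interval, they do so exactly when $\inf_k\tau_k^2P_k=0$. For the uniform target on a cube, every globally convergent regular schedule loses the exponential rate of the explicit update.

Three questions remain open here. For general data in dimension $d\ge2$, we have not decided the schedules $c/(k+k_0)$ with $1/d\le c<2$. Our necessary condition concerns regular schedules, and does not cover adaptive ones. Finally, the density in Theorem~\ref{thm:every}(ii) vanishes on some shells. A fixed pair of smooth densities that are bounded away from zero may still admit a convergent constant step that depends on the pair.

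\begin{thebibliography}{99}

\bibitem{BC03} M.~B\u adoiu and K.~L. Clarkson. Smaller core-sets for balls. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2003.

\bibitem{B91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem{CDM24} G.~Carlier, A.~Delalande, and Q.~M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088, 2024.

\bibitem{C10} J.~Cort\'es. Coverage optimization and spatial load balancing by robotic sensor networks. \emph{IEEE Trans. Automat. Control}, 55:749--754, 2010.

\bibitem{CMKB04} J.~Cort\'es, S.~Mart\'inez, T.~Karatas, and F.~Bullo. Coverage control for mobile sensing networks. \emph{IEEE Trans. Robot. Automat.}, 20:243--255, 2004.

\bibitem{JKO98} R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29:1--17, 1998.

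\bibitem{KM18} V.~Krishnan and S.~Mart\'inez. Distributed online optimization for multi-agent optimal transport. arXiv:1804.01572, 2018.

\bibitem{KM22} V.~Krishnan and S.~Mart\'inez. A multiscale analysis of multi-agent coverage control algorithms. \emph{Automatica}, 145, 2022. arXiv:2102.11411. Theorem numbers refer to the arXiv text.

\bibitem{LMSS24} R.-A. Lascu, M.~B. Majka, D.~\v Si\v ska, and \L.~Szpruch. Linear convergence of proximal descent schemes on the Wasserstein space. arXiv:2411.15067, 2024.

\bibitem{MSS21} Q.~M\'erigot, F.~Santambrogio, and C.~Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.07911.

\bibitem{MPPS17} L.~Metz, B.~Poole, D.~Pfau, and J.~Sohl-Dickstein. Unrolled generative adversarial networks. In \emph{International Conference on Learning Representations}, 2017.

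\bibitem{SKL20} A.~Salim, A.~Korba, and G.~Luise. The Wasserstein proximal gradient algorithm. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{S15} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{XL24} Y.~Xu and Q.~Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209, 2024.

\end{thebibliography}

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:step}}

(i) Write $\tau=\tau_k$ and $w=w_{\mu_k}$. By the definition of $\phi_{\mu_k}$, problem~\eqref{eq:scheme} is the joint minimization over $(z,y)\in\Omega^2$ of
\[
\frac1{2\tau}|x-z|^2+\frac12|z|^2-z\cdot y+w(y).
\]
For fixed $y$, the unique minimizer is $z=(x+\tau y)/(1+\tau)\in\Omega$. The minimum value is $-\Phi_x(y)/(1+\tau)$, plus a term independent of $y$. At a joint minimizer, $y$ maximizes $z\cdot y-w(y)$, so $y\in\partial u_{\mu_k}(z)$.

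(ii) Every destination of $x$ is a subgradient at $x$ of the finite convex function $x\mapsto\max_\Omega\Phi_x$. Subgradients are monotone, and are unique almost everywhere.

(iii) Since $w(y)-w(r)\ge x\cdot(y-r)$,
\[
0\le\Phi_x(y)-\Phi_x(r)\le\frac\tau2\big(|y-x|^2-|r-x|^2\big).
\]

\subsection{Proof of Lemma~\ref{lem:herd}}

Let $e=-\sign(a)v$, so that $-av=|a|e$. For $y\in\Omega\setminus\{e\}$,
\begin{align*}
\Phi_x(e)-\Phi_x(y)&\ge\tau|a|\,e\cdot(e-y)+\frac\tau2(1-|y|^2)-(2+\tau)\eps|e-y|\\
&\ge\big(\omega\tau|a|-(2+\tau)\eps\big)|e-y|>0 .
\end{align*}

\subsection{Proof of Lemma~\ref{lem:osc}}

Put $A_k=P_k|a_k|$ and $D_k=\tau_kP_k=P_{k+1}-P_k$. Then $A_{k+1}=|A_k-D_k|$.

(i) Let $n_k=1/\tau_k$ and $\delta_k=n_{k+1}-n_k$. The sequence $\delta_k$ is nonnegative and nonincreasing, and
\[
q_k:=\frac{D_k}{D_{k+1}}=1-\frac{1-\delta_k}{n_k+1}.
\]
The last fraction is a product of two bounded monotone sequences. Hence $q_k$ has bounded variation, and its limit is $1/(1+\tau_\infty)$.

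We have $D_k^2\ge\Theta P_k$, so $D_k\to\infty$. In particular $q_k<1$ for some $k$. Since $\delta_k$ is nonincreasing, $q_k<1$ for all large $k$.

The ratio $z_k=A_k/D_k=|a_k|/\tau_k$ satisfies $z_{k+1}=q_k|z_k-1|$. This map is $q_k$-Lipschitz and fixes $z_k^*=q_k/(1+q_k)$. For large $j$ and $k\ge j$, it follows that
\[
|z_k-z_k^*|\le\frac{D_j}{D_k}|z_j-z_j^*|+\sum_{i\ge j}|z_{i+1}^*-z_i^*|.
\]
Let $k\to\infty$ and then $j\to\infty$. We obtain $z_k\to1/(2+\tau_\infty)$, uniformly for $a_0\in[-1,1]$.

Thus there is $k_1$, independent of $a_0$, such that $\tau_kP_k|a_k|=z_k\tau_k^2P_k\ge\Theta/(3+\tau_\infty)$ for $k\ge k_1$. Each step of~\eqref{eq:osc} is at most two-to-one. So only finitely many $a_0$ give $a_k=0$ for some $k<k_1$, and all other $a_0$ have $\gamma(a_0)>0$.

(ii) Choose $j$ with $P_j\le a_0+1<P_{j+1}$. Then $A_k=|a_0+1-P_k|$ for $k\le j+1$, and $A_j<D_j$. Since $D_k$ is increasing, induction gives $A_k<D_k$ for all $k\ge j$. For these $k$,
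\[
A_{k+2}=A_k+D_{k+1}-D_k\ge A_k .
\]
Hence $\inf_kA_k=\min(A_j,A_{j+1})$, as claimed.

\subsection{Proof of Lemma~\ref{lem:lift}}

Suppose that $\mu_k=(X_k)_\#\mu^*\in\Pac(\Omega)$. The function $y\mapsto\int_0^{|y|}S_k$ is convex and has gradient $X_k$ almost everywhere. By uniqueness in Brenier's theorem, it equals $w_{\mu_k}$ up to a constant.

Let $x=X_k(y)$, and let $\Phi^1$ denote the one-dimensional objective on $[0,R]$. Then $\Phi_x(y')\le\Phi^1_{|x|}(|y'|)$ for all $y'\in\Omega$, with equality on the ray through $y$. The point $Y_k(|y|)y/|y|$ lies in $\Omega$ and on this ray, so it is a destination of $x$. Destinations are unique $\mu_k$-almost everywhere. Lemma~\ref{lem:step} now gives $\mu_{k+1}=(X_{k+1})_\#\mu^*\in\Pac(\Omega)$.

\subsection{Proof of Lemma~\ref{lem:wall}}

Suppose that $b$ is a wall of $S$ with offset $\xi$, and consider one step of size $\tau<1/4$. For $x=b+(1+\tau)\xi$,
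\[
\Phi_x'(y)=\tau(y-b)-(1+\tau)(S(y)-b-\xi).
\]
Since $(1+\tau)/5>\tau$, this is positive for $y<b$ and negative for $y>b$. So $b$ is the unique destination of $x$. The wall conditions give $S(r)<x$ for $r<b$, and $S(r)>x$ for $r>b$. By Lemma~\ref{lem:step}(ii), $Y(r)\le b$ in the first case and $Y(r)\ge b$ in the second. If $\xi=0$ and $S(b)=b$, then $x=b$ and $Y(b)=b$.

It remains to show that $b$ is a wall of the next profile $S^+$, with offset $\xi/(1+\tau)$. Write
\[
Z=(1+\tau)(S^+(r)-b)=S(r)-b+\tau(Y(r)-b).
\]

Let $r<b$. If $Y(r)\le r$, then $Z\le\xi-(\frac15+\tau)(b-r)$. If $r<Y(r)\le b$, then~\eqref{eq:far} gives $Z\le S(r)-b\le-(b-r)/2$. In both cases $Z\le\xi-(1+\tau)(b-r)/5$.

Let $r>b$. Then $Z\ge S(r)-b\ge2\xi$. If $Y(r)\ge r$, then $Z\ge\xi+(\frac15+\tau)(r-b)$. If $b\le Y(r)<r$, then~\eqref{eq:far} gives $Z\ge(r-b)/2$, and averaging with $Z\ge2\xi$ gives $Z\ge\xi+(r-b)/4$. In both cases $Z\ge\xi+(1+\tau)(r-b)/5$. The lemma follows by induction.

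\subsection{Proof of Lemma~\ref{lem:trap}}

By Lemma~\ref{lem:wall}, $Y_k(r)\in\bar I$ for all $r\in I$. Thus $Y_k(r)$ maximizes $\Phi_{S_k(r)}$ over $\bar I$. By~\eqref{eq:deriv}, this restricted problem depends only on the values of $S_k$ on $I$. It is preserved when the map $y\mapsto(y-m)/\ell$ is applied to both labels and positions. We may therefore assume $I=(-1,1)$.

Suppose that $|S_k-a_k|\le\eps/P_k$ on $I$. Since $(2+\tau_k)\eps\le3\eps<\tau_kP_k|a_k|$, Lemma~\ref{lem:herd} applies on $[-1,1]$ with $v=\omega=1$. It gives $Y_k=-\sign(a_k)$ on $I$. Hence $S_{k+1}-a_{k+1}=(S_k-a_k)/(1+\tau_k)$ on $I$, which completes the induction.

\end{document}
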